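# On Fair Selection without Group Labels in the Presence of Implicit Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

When quality estimates are noisier for some groups than for others, taking the highest estimates gives the groups different selection rates. Emelianov, Gast, Gummadi and Loiseau (EC 2020) showed that, for normal qualities, a demographic parity quota removes this disparity and raises utility. A quota needs the group labels, which are often unavailable or may not be used.

We determine how much of the quota's utility can be kept without labels. Each estimate is the average of $r$ scores, and a fraction $\alpha$ of the candidates is selected. We construct an algorithm that sees only the scores and satisfies demographic parity exactly, for every grouping, every quality distribution, all noise variances and every pool size. We also find the sharp exponent of the fraction of the quota's utility that such an algorithm can guarantee in large pools. With $L=\log(e/\alpha)$, this fraction is $\exp(-(1+o(1))L^2/4r)$ when $L\ll r\ll L^2$, and dropping the fairness requirement would not improve it. As $\alpha\to0$, the fraction tends to one if and only if $r/L^2\to\infty$. In that regime parity can be made exact under arbitrary symmetric noise. For normal qualities we give an optimal rule in closed form: with three scores and $\alpha=1/4$, it keeps 94% of the quota's gain over a lottery.

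## 1 Introduction

**Quotas and implicit variance.** An evaluation can be unbiased for every group and still be more precise for some groups than for others. Emelianov et al. [7] call this *implicit variance*. In their normal model, the group-oblivious algorithm, which takes the highest estimates, overselects the noisier group when places are scarce. Their main theorem says that equalizing the selection rates also improves the expected quality of the selection.

**Selection without group labels.** This remedy uses a different threshold for each group. A decision maker may not know the labels, or even which attributes affect the variance. The law may also exclude it: in the United States, 42 U.S.C. §2000e-2(l) forbids cutoffs on employment tests that depend on race or sex. The algorithms of [7] thus leave a choice between ignoring the groups and selecting them at equal rates. We ask: *can an algorithm that never sees the groups achieve demographic parity under implicit variance, and at what cost?*

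**Model and overview of the results.** We keep the model of [7], and let the decision maker see the $r$ scores, such as reviews or test items, whose average is the estimate. An algorithm is *blind* if it uses only the scores. It is *universally fair* if each candidate is selected with probability exactly $\alpha$, whatever the quality distribution and the individual variances. Our benchmark is the best quota that has the same scores and also knows all labels and parameters.

Let $\rho(\alpha,r)$ be the largest fraction of the benchmark's utility that a blind, universally fair algorithm can guarantee in large pools with nonnegative qualities. Put

$$
L=\log\frac e\alpha,\qquad x=\frac{2L}{r},\qquad v=\frac{x}{e^x-1},\qquad \mathcal E=\frac r2\,(v-1-\log v). \tag{1}
$$

Our main result, Theorem 2, shows that for all $\alpha\le1/2$ and $r\ge1$,

$$
\log\frac1{\rho(\alpha,r)}=\mathcal E+O\big(\log(2+\mathcal E)\big).
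$$

There are three regimes.

- If $r\ll L$, then $\rho=\alpha^{1+o(1)}$, which a lottery achieves. This includes the single estimate of [7]. Relaxing parity to the four-fifths rule does not help.
- If $L\ll r\ll L^2$, then $\rho=\exp(-(1+o(1))L^2/4r)$. No blind algorithm has a better exponent, even if it ignores fairness and knows all parameters.
- If $r\gg L^2$, then $\rho\to1$, so the labels are not needed.

In the last regime, Theorem 3 obtains exact parity for arbitrary independent symmetric errors. For the normal qualities of [7], Theorem 1 gives an explicit optimal rule that needs far fewer scores. In the running example of that paper, two scores suffice to achieve exact parity and to beat the group-oblivious algorithm.

**Related works.** Kleinberg and Raghavan [13] showed that a fairness constraint can raise utility under implicit bias. Group-dependent noise goes back to Phelps [18]. The closest works are [7], its journal version [8], and Garg, Li and Monachou [10], who compare group-aware and group-unaware admissions with several normal signals. These papers analyze particular policies for normal qualities. We optimize over all blind algorithms for an unknown quality distribution.

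Chan and Eyster [1], Fryer, Loury and Yuret [9], and Lipton et al. [16] study the cost of pursuing diversity without using labels at decision time. There the decision rule is fitted to the distributions of specified groups. Here no labeled data exist, and one algorithm must be fair for all groupings. In statistics, Gelman and Price [11] describe how unequal precision distorts rankings. Gu and Koenker [12] develop empirical Bayes selection with unequal variances, under capacity and false discovery constraints.

Universal fairness is a form of *similarity* in the sense of hypothesis testing [15], where unknown variances are a classical obstacle [3]. Theorem 1 uses the optimality argument for Student's test and a randomization in the spirit of Scheffé [19]. Differences of replicates are a standard source of noise samples in deconvolution [4]. Sign flips orthogonal to the signal appear in Koning and Hemerik [14]. To our knowledge, the exactly fair algorithm for an unknown quality distribution and the matching bounds on its utility are new.

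## 2 The Model

### 2.1 Implicit variance with several scores

There are $n$ candidates and a budget $\alpha\in(0,1/2]$. The qualities $W_i$ are i.i.d. with law $P$. Candidate $i$ has a score vector $X_i\in\mathbb R^r$ with entries

$$
X_{ij}=W_i+\sqrt r\,\sigma_i\,\varepsilon_{ij},
$$

where $\sigma_i>0$ and the $\varepsilon_{ij}$ are independent standard normal variables. The average $Y_i$ has the form $W_i+\sigma_i\varepsilon_i$ with $\varepsilon_i$ standard normal. It is the estimate of [7], and its precision does not depend on $r$.

Let $R_i\in\mathbb R^{r-1}$ be the coordinates of $(X_i-Y_i\mathbf 1)/\sqrt r$ in an orthonormal basis of $\mathbf 1^\perp$. Then $R_i\sim N(0,\sigma_i^2I)$, independently of $(W_i,Y_i)$.

An *instance* consists of $P$ and finitely many groups $G$, with proportions $p_G>0$ and noise levels $\sigma_G$. The labels $G_i$ are drawn independently with these proportions, and $\sigma_i=\sigma_{G_i}$.

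### 2.2 Selection algorithms

*Demographic parity.* Let $F(\sigma,\theta)=\Pr(W+\sigma\varepsilon>\theta)$, and define $q(\sigma)=q_P(\sigma)$ by $F(\sigma,q(\sigma))=\alpha$. The quota selects a member of $G$ when $Y>q(\sigma_G)$. For a nondecreasing function $u$, put

$$
\mathcal V_u(\sigma)=\mathrm E[u(W);\,W+\sigma\varepsilon>q(\sigma)],\qquad 
\mathcal U^{\rm dp}=\frac1\alpha\sum_G p_G\mathcal V_{\rm id}(\sigma_G).
$$

The normal location family has monotone likelihood ratios, so $\mathrm E[u(W)\mid Y]$ is nondecreasing within each group. Hence no algorithm with equal selection rates does better than the quota. For $u\ge0$ and every $\theta$, the same monotonicity gives

$$
\mathrm E[u(W);\,W+\sigma\varepsilon>\theta]\ \ge\ \min\{1,F(\sigma,\theta)/\alpha\}\,\mathcal V_u(\sigma). \tag{2}
$$

*Blind algorithms.* A blind algorithm maps the scores to a random set of $\alpha n$ candidates. If $\alpha n$ is not an integer, the size is rounded at random with mean $\alpha n$. By shuffling the candidates first, we may assume that they are treated symmetrically. The utility is $\mathcal U_n=\mathrm E[W_1;\,1\text{ is selected}]/\alpha$.

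The selection rates are $x_G=\Pr(1\text{ is selected}\mid G_1=G)$. As in [7], the *$\gamma$-rule* requires $x_G\ge\gamma x_{G'}$ for all $G,G'$.

*Universal fairness.* An algorithm is universally fair if $\Pr(i\text{ is selected})=\alpha$ for all $n$, $i$, $P$ and $\sigma_1,\dots,\sigma_n$. We define

$$
\rho(\alpha,r)=\sup\ \inf\ \liminf_{n\to\infty}\ \mathcal U_n/\mathcal U^{\rm dp}.
$$

The supremum is over blind, universally fair algorithms. The infimum is over instances with $W\ge0$ and $0<\mathrm EW<\infty$.

**Summary of the notation.** We write $\phi$ for the standard normal density, $\Psi$ for its upper tail, and $z=\Psi^{-1}(\alpha)$. The quantities $L,x,v,\mathcal E$ are those of (1), and $x_k,v_k,\mathcal E_k$ are obtained by replacing $r$ with $k$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Selection with Normal Qualities

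Suppose first that $P=N(\mu,\sigma_W^2)$ and $r\ge2$. In this section we work in the infinite pool of [7]. There $\mu$ and $\sigma_W^2$ can be treated as known, since they are the mean score and the covariance between two scores of a candidate. A rule is a function $s:\mathbb R^r\to[0,1]$ giving a candidate's probability of selection.

Let $t_*$ be the upper $\alpha$-quantile of Student's law with $r-1$ degrees of freedom. The *Student rule* draws $\zeta\sim N(0,I_{r-1})$ and selects the candidate if

$$
Y-\mu>t_*\,\frac{|R+\sigma_W\zeta|}{\sqrt{r-1}}.
$$

**Theorem 1 (Normal qualities).** *At every noise level $\sigma$, the Student rule selects with probability $\alpha$, and its gain $\mathrm E[(W-\mu)s]$ equals that of the quota multiplied by*

$$
\rho_N=e^{z^2/2}\Big(1+\frac{t_*^2}{r-1}\Big)^{-(r-1)/2}.
$$

*No rule that selects with probability $\alpha$ at every noise level guarantees a larger fraction at all noise levels.*

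*Proof.* Normalize $\mu=0$ and $\sigma_W=1$. The vector $\xi=(\xi_0,\xi')=(Y,R+\zeta)/\sqrt{1+\sigma^2}$ is standard normal in $\mathbb R^r$. The rule selects on the cone $H=\{\xi_0>t_*|\xi'|/\sqrt{r-1}\}$, which has probability $\alpha$. Since $\mathrm E[W\mid\xi]=\xi_0/\sqrt{1+\sigma^2}$, the ratio of the gains is

$$
\frac{\mathrm E[\xi_0;H]}{\phi(z)}=\frac{\mathrm E\,\phi(t_*|\xi'|/\sqrt{r-1})}{\phi(z)}=\rho_N.
$$

Now let $s(Y,R)$ be any rule with rate $\alpha$ at every noise level. Put $s_\sigma(\xi)=s(\sqrt{1+\sigma^2}\,\xi_0,\sigma\xi')$, so that its ratio at level $\sigma$ is $\mathrm E[\xi_0s_\sigma(\xi)]/\phi(z)$. Along some sequence $\sigma\to\infty$, the functions $s_\sigma$ have a weak-\* limit $s_\infty$ with values in $[0,1]$.

Fix $a>0$. The rate constraint at level $a\sigma$ reads $\mathrm E\,s_\sigma(a_\sigma\xi_0,a\xi')=\alpha$, where $a_\sigma^2=(1+a^2\sigma^2)/(1+\sigma^2)\to a^2$. The corresponding normal densities converge in $L^1$, so $\mathrm E\,s_\infty(a\xi)=\alpha$.

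By uniqueness of Laplace transforms, $s_\infty$ has average $\alpha$ on almost every sphere centered at the origin. Under this constraint, the integral of $\xi_0s_\infty$ on a sphere is largest for the cap cut out by $H$. The limiting ratio is therefore at most $\rho_N$. ∎

Some values of $\rho_N$ follow.

| | $r=2$ | $r=3$ | $r=5$ | $r=10$ |
|---|---|---|---|---|
| $\alpha=0.25$ | 0.89 | 0.94 | 0.97 | 0.99 |
| $\alpha=0.10$ | 0.70 | 0.82 | 0.90 | 0.96 |
| $\alpha=0.01$ | 0.47 | 0.59 | 0.74 | 0.86 |

Take the running example of [7], where $\mu=\sigma_W=1$, $p_A=0.4$, $\sigma_A=3$ and $\sigma_B=0.2$, and let $\alpha=0.1$. The group-oblivious utility is about 1.57 and the quota's is 2.25. The Student rule obtains 1.88 with two scores and 2.03 with three.

## 4 Selection with an Unknown Quality Distribution

The Student rule relies on the normality of $P$. For general $P$, we first find a threshold that is approximately fair, then make it exactly fair without knowing $P$, and finally show that the resulting loss is necessary.

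### 4.1 Behavior of the quota threshold

The first lemma bounds the effect of using the wrong variance, uniformly in $P$.

**Lemma 4.1.** *Let $\sigma,\sigma'>0$, and put $V=\sigma'^2/\sigma^2$, $\Delta=L|V-1|$ and $f=F(\sigma,q(\sigma'))/\alpha$. Then*

$$
1-2\Delta\ \le\ f\ \le\ e^{L(1-V)}+\min\{2,3\Delta\},
$$

*and $f\ge1/2$ if $V\le1$.*

*Proof.* Adding independent symmetric noise reduces an upper tail probability by a factor of at most two. Thus $f\ge1/2$ if $V\le1$, and $f\le2$ if $V\ge1$.

For every real $y$ we have $|y|\phi(y)\le2\Psi(y)\log(e/\Psi(y))$. For $y\ge0$ this follows from $y\phi(y)\le(1+y^2)\Psi(y)$ and $\Psi(y)\le e^{-y^2/2}$. For $y<0$ the right side is at least one.

Take $y=(\theta-W)/\sigma$ and apply Jensen's inequality to the concave function $p\log(e/p)$. This gives $|\sigma\partial_\sigma F|\le2F\log(e/F)$. So $\log\log(e/F)$ is 1-Lipschitz in $\log\sigma^2$. At $\theta=q(\sigma')$, it follows that $L-\log f$ lies between $LV$ and $L/V$.

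If $V\le1$, we get $e^{-\Delta/V}\le f\le e^{L(1-V)}$. The claimed lower bound is trivial unless $\Delta\le1/2$, and then $V\ge1/2$.

If $V\ge1$, we get $e^{-\Delta}\le f\le\min\{2,e^\Delta\}\le1+2\Delta$. The claim follows because $e^{L(1-V)}\ge1-\Delta$. ∎

Underestimating the variance can multiply the selection rate by a large factor, while overestimating it can at most double the rate. We therefore inflate the variance estimate by the factor $1/v_k$.

**Lemma 4.2 (Inflated threshold).** *Let $\tau^2/\sigma^2\sim\chi_k^2/k$ and $f=F(\sigma,q(\tau/\sqrt{v_k}))/\alpha$. For all $P$ and $\sigma$,*

$$
\mathrm Ef\le K,\qquad \mathrm E\min\{1,f\}\ge\omega,
$$

*with $K=3$ and $\omega=c\,e^{-\mathcal E_k}/(1+\sqrt{\mathcal E_k})$. If $k\ge16L^2$, one may instead take $K=1+9L/\sqrt k$ and $\omega=1-6L/\sqrt k$.*

*Proof.* Apply Lemma 4.1 with $V=\tau^2/(v_k\sigma^2)$. Since $1+x_k/v_k=e^{x_k}$,

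$$
\mathrm Ee^{L(1-V)}=e^L(1+x_k/v_k)^{-k/2}=1.
$$

Hence $\mathrm Ef\le1+\min\{2,3\,\mathrm E\Delta\}$ and $\mathrm E\min\{1,f\}\ge1-2\,\mathrm E\Delta$. If $k\ge16L^2$, the inequality $1-v_k\le x_k$ gives $\mathrm E\Delta\le L(\sqrt{2/k}+x_k)/v_k\le3L/\sqrt k$.

For general $k$, use $\mathrm E\min\{1,f\}\ge\frac12\Pr(\chi_k^2/k\le v_k)$. By Stirling's formula, the density of $\log(\chi^2_k/k)$ at $\log v_k-h$, for $h\ge0$, is at least

$$
c\sqrt k\,\exp\big(-\mathcal E_k-k(1-v_k)h/2-kh^2/4\big).
$$

Now use $(1-v_k)^2\le4\mathcal E_k/k$ and integrate over $0\le h\le1/(\sqrt k(1+\sqrt{\mathcal E_k}))$. ∎

### 4.2 From approximate to exact parity

Write $X=W\mathbf 1+e$, and let $\bar e=Y-W$ be the average error. A *split* is a randomized map from $X-Y\mathbf 1$ to a pair $(Z,\tau)\in\mathbb R\times[0,\infty)$. It is *exact* for the law of $e$ if

$$
(Z,\tau)\ \overset d=\ (\bar e,\tau).
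$$

Thus $Z$ is an observable substitute for the error, and $\tau$ will serve as an estimate of its scale. The value $\tau=0$ denotes abstention, and all functions of $(y,\tau)$ are set to zero there. We only consider splits that are exact for normal noise, and for which $(Y,\tau)$ then has a density on $\{\tau>0\}$.

Given a selection function $h(y,\tau)$ and an independent $W'\sim P$, define

$$
a_h(X)=\mathrm E\big[h(Y,\tau)-h(W'+Z,\tau)\mid X\big].
$$

The second term is the chance that a fictitious candidate, with random quality and this candidate's noise, would be selected. For an exact split, $\alpha+a_h(X)$ has mean $\alpha$. We need it to lie in $[0,1]$.

Consider a family of continuous functions $h_P:[-\infty,\infty]\times(0,\infty)\to[0,\kappa]$, with $\kappa\le1$, such that each value $h_P(y,\tau)$ is weakly continuous in $P$. We call the family *admissible* if, for every $P$ and every $X\in\mathbb R^r$,

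$$
\mathrm E[h_P(W'+Z,\tau)\mid X]\le\alpha,\qquad 
\mathrm E[\kappa-h_P(W'+Z,\tau);\,\tau>0\mid X]\le1-\alpha. \tag{3}
$$

These conditions imply $0\le\alpha+a_{h_P}\le1$. The resulting rule still depends on $P$, and substituting an estimate of $P$ would destroy exactness. The next result removes this dependence.

**Proposition 4.3 (Exact parity in finite pools).** *For every split and admissible family, there is a blind algorithm with the following properties.*

1. *Suppose the qualities are i.i.d., the noise vectors are independent of each other and of the qualities, and the split is exact for each noise vector. Then, for every $n$, every candidate is selected with probability $\alpha$.*
2. *On every instance, for every group $G$ and every $u\ge0$ with $\mathrm Eu(W)<\infty$,*

$$
\liminf_{n\to\infty}\mathrm E[u(W_1);\,1\text{ is selected}\mid G_1=G]\ \ge\ \mathrm E[u(W)h_P(Y,\tau)\mid G].
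$$

*Proof sketch.* For two candidates $i$ and $j$, the sums $Y_i+Z_j$ and $Y_j+Z_i$ have the same law, because each contains one quality and one error from each candidate. Comparing them through any function gives a statistic of mean zero. We learn a function for which the average comparison approximates $a_{h_P}$. A learning error then affects utility but not fairness. The full proof is in Appendix A.2.

### 4.3 The price of blindness

**Theorem 2 (Price of blindness).** *Let $\alpha\in(0,1/2]$ and $r\ge1$.*

*(a) There is a blind, universally fair algorithm such that, on every instance, for every group $G$ and every nondecreasing $u\ge0$ with $\mathrm Eu(W)<\infty$,*

$$
\liminf_{n\to\infty}\mathrm E[u(W_1);\,1\text{ is selected}\mid G_1=G]\ \ge\ \rho_0\,\mathcal V_u(\sigma_G), \tag{4}
$$

*where $\rho_0=\max\{(2+\mathcal E)^{-C}e^{-\mathcal E},\ 1-C(L^2/r)^{1/3}\}$.*

*(b) There is an instance with two groups and bounded nonnegative qualities on which, for all $n$ and $\gamma\in(0,1]$, every blind algorithm that satisfies the $\gamma$-rule has*

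$$
\mathcal U_n\le C\gamma^{-1}(1+\mathcal E)\,e^{-\mathcal E}\;\mathcal U^{\rm dp}.
$$

*This holds even if the algorithm knows the instance.*

*Proof.* Part (b) is proved in Appendix A.3. We prove (a) using two elementary estimates, Lemmas A.1 and A.2.

*The split.* Fix $1\le k\le r-5$ and rotate the residual vector $R$ uniformly at random. Let $Z$ be its first coordinate, and let $\tau^2$ be the mean square of the next $k$ coordinates. Under normal noise, $\bar e$, $Z$ and $\tau$ are independent and $Z\overset d=\bar e$, so the split is exact.

Condition on any $X$ with $R\ne0$. By Lemma A.1, the joint density of these $k+1$ coordinates is at most

$$
D=\sqrt{(r-3)/(r-k-4)}
$$

times the density of $N(0,\sigma_0^2I)$, where $\sigma_0^2=|R|^2/(r-3)$.

*The family.* Let $\psi(y)=\min\{1,(1+y)_+\}$. For $\eta>0$, and with $K,\omega$ from Lemma 4.2, put

$$
h_P(y,\tau)=\kappa\,\psi\Big(\frac{y-q_P(\tau/\sqrt{v_k})}{\eta\alpha\tau}\Big),\qquad 
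\kappa=\frac1{D\max\{K+\eta,\,2-\omega\}}.
$$

The required continuity holds because $F$ is continuous in $(P,\sigma,\theta)$ and strictly decreasing in $\theta$.

We check (3), which is trivial if $R=0$. Under $N(0,\sigma_0^2I)$, the variable $W'+Z$ is independent of $\tau$ and has density at most $1/\sigma_0$. It therefore falls in the sloping part of $h_P$ with probability at most $\eta\alpha$. Lemma 4.2 at noise level $\sigma_0$ now bounds the two left sides of (3) by

$$
D\kappa(K+\eta)\alpha\le\alpha\qquad\text{and}\qquad D\kappa(1-\omega\alpha)\le D\kappa(2-\omega)(1-\alpha)\le1-\alpha,
$$

where we used $\alpha\le1/2$. So the family is admissible.

Within a group, $\tau$ is independent of $(W,Y)$. Proposition 4.3, inequality (2) and Lemma 4.2 therefore give a universally fair algorithm that satisfies (4) with factor $\kappa\omega$. It remains to choose $k$ and $\eta$.

*The first bound.* If $r\ge20$, take $\eta=1$ and $k=r-4-\lceil r/(4+\mathcal E)\rceil\ge r/2$. Then $D^2\le4+\mathcal E$, and Lemma A.2 gives $\mathcal E_k\le\mathcal E+C\log(2+\mathcal E)$. Hence $\kappa\omega\ge(2+\mathcal E)^{-C}e^{-\mathcal E}$.

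If $r<20$, use a lottery. It satisfies (4) with factor $\alpha=e^{1-L}$, and $L\le\mathcal E+C\log(2+\mathcal E)$ by the same lemma.

*The second bound.* Let $\eta=(L^2/r)^{1/3}$. We may assume $\eta\le1/10$, since otherwise the bound is vacuous for $C\ge10$. Take $k=\lceil\eta r\rceil$. Then $L/\sqrt k\le\eta$, so $D$, $K$ and $\omega$ are all $1+O(\eta)$. Hence $\kappa\omega\ge1-C\eta$. ∎

**Corollary 4.4.** *Uniformly in $\alpha\le1/2$ and $r\ge1$, we have $\log(1/\rho)=\mathcal E+O(\log(2+\mathcal E))$. Moreover, as $\alpha\to0$:*

1. *$\rho\to0$ if and only if $r/L^2\to0$, and $\rho\to1$ if and only if $r/L^2\to\infty$.*
2. *If $L\ll r\ll L^2$, then $\rho=\exp(-(1+o(1))L^2/4r)$. The same formula holds for the best guarantee of blind algorithms that know the instance and obey no fairness constraint.*

The proof is in Appendix A.3.

### 4.4 Parity without normal noise

With enough scores, the fairness guarantee needs only symmetry of the errors.

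**Theorem 3 (Symmetric noise).** *For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $\alpha\le1/2$ and all even $r\ge C_\epsilon L^2$, some blind algorithm has both of the following properties.*

1. *For all $n$ and $P$, it selects each candidate with probability exactly $\alpha$ whenever the errors $X_{ij}-W_i$ are symmetric about zero and independent of each other and of the qualities. Their laws may depend on $i$ and $j$.*
2. *Under normal noise, it satisfies (4) with $\rho_0=1-\epsilon$.*

*Proof sketch.* Divide the scores at random into two halves, and let $Z$ be half the difference of their averages. Changing the signs of the errors in one half exchanges $Z$ and $\bar e$, which gives exactness. Condition (3) follows from a moderate deviation bound for the random division. The full proof is in Appendix A.4.

## 5 Discussion and Extensions

*Implicit variance and implicit bias.* These results have no analogue for arbitrary unknown biases. Suppose an algorithm is fair for every vector of additive biases when $P$ is a point mass. Reading the biases as qualities shows that it selects each candidate with probability $\alpha$ whatever the qualities are. Its utility is then that of a lottery.

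*Scope of the guarantees.* Parity concerns selection probabilities, and realized group counts still fluctuate. The errors in a candidate's scores must be independent, since an error common to all of them cannot be distinguished from quality. The algorithms use the dispersion of the scores, which may be correlated with group membership, and we make no legal claim about them.

*Pool size and computation.* Fairness in Theorems 2 and 3 holds for every $n$, but the utility guarantee is a limit, as in [7]. The algorithm involves a deconvolution, and we prove neither a convergence rate nor computational efficiency. These questions, and the exact polynomial factor in front of $e^{-\mathcal E}$, remain open.

## A Omitted Proofs

### A.1 Two estimates

The first estimate is of the kind used by Diaconis and Freedman [5].

**Lemma A.1.** *Let $j\le d-3$. The first $j$ coordinates of a uniform point on the sphere of radius $\sigma_0\sqrt{d-2}$ in $\mathbb R^d$ have density at most $\sqrt{(d-2)/(d-j-2)}$ relative to $N(0,\sigma_0^2I_j)$.*

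*Proof.* The uniform law is the normal law conditioned on the norm. The relative density at $y$ is therefore $f_{d-j}(d-2-|y|^2/\sigma_0^2)/f_d(d-2)$, where $f_\nu$ is the $\chi^2_\nu$ density. With $a=\nu/2-1$,

$$
\max f_\nu=f_\nu(\nu-2)=\frac{(a/e)^a}{2\Gamma(a+1)}.
$$

The remainder in Stirling's formula is decreasing, so $\sqrt a\max f_\nu$ increases with $a$. The bound follows. ∎

**Lemma A.2.**

1. *We have $cL\min\{1,x\}\le\mathcal E\le CL\min\{1,x\}$ and $x\le C(1+\mathcal E)$. Also $\mathcal E\sim L^2/4r$ as $x\to0$, and $\mathcal E\sim L$ as $x\to\infty$.*
2. *We have $L-\mathcal E\le\frac r2(1+\log(1+x))$.*
3. *If $r/2\le k\le r$ and $r-k\le5+r/(4+\mathcal E)$, then $\mathcal E_k\le\mathcal E+C\log(2+\mathcal E)$.*

*Proof.* Put $w=x+v=ve^x>1$ and $J(x)=v-1-\log v=w-1-\log w$, so that $\mathcal E=rJ(x)/2$. The function $J$ is positive and continuous, with $J\sim x^2/8$ at zero and $J\sim x$ at infinity. Together with $x\le2L$, this gives part 1. Part 2 follows from $x-J=1-v+\log w$.

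Since $v'/v=(1-w)/x$, we have $xJ'=(1-v)(w-1)$. Thus

$$
-2\,\partial_r\mathcal E=xJ'-J=\log w-v(w-1)\le\min\{\log(1+x),x^2\}.
$$

Integrating from $k$ to $r$ gives

$$
\mathcal E_k-\mathcal E\le\tfrac52\log(1+2x)+\frac{2r\min\{x,x^2\}}{4+\mathcal E}.
$$

Part 3 now follows from part 1. ∎

### A.2 Proof of Proposition 4.3

**Step 1: comparisons with mean zero.** Let $\mathcal C$ be the space of continuous, compactly supported functions on $[-\infty,\infty]\times(0,\infty)$. Apply the split once to each candidate $j$ and record $Z_j$. For $g\in\mathcal C$ and a score vector $X$ with average $Y$, put

$$
\Gamma_g(X;j)=\mathrm E\big[g(Y+Z_j,\tau)-g(Y_j+Z,\tau)\big],
$$

where the expectation is only over a fresh split $(Z,\tau)$ of $X$.

For $X=X_i$ with $i\ne j$, the two arguments of $g$ are $(W_i+\bar e_i+Z_j,\tau)$ and $(W_j+Z+\bar e_j,\tau)$. Each is built from three independent pieces, and these satisfy

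$$
W_i\overset d=W_j,\qquad(\bar e_i,\tau)\overset d=(Z,\tau),\qquad Z_j\overset d=\bar e_j.
$$

Therefore

$$
\mathrm E\,\Gamma_g(X_i;j)=0\qquad(i\ne j). \tag{5}
$$

**Step 2: the algorithm and its fairness.** Set aside a random training set $\mathcal T$ of $\lceil\sqrt n\rceil$ candidates. Let $M$ be the set of the other $m$ candidates, and put $B=\log n$. If $n<3$ or $m<26B^4$, use a lottery.

Otherwise choose $g\in\mathcal C$ with $|g|\le B$, using only the data of $\mathcal T$. Step 3 specifies this choice, which does not affect fairness. For $S\subseteq M$, define

$$
A_S(X)=\frac1m\sum_{j\in S}\Gamma_g(X;j),\qquad \bar A_S=\frac1m\sum_{i\in S}A_S(X_i),
$$

$$
d(S)=|\bar A_S|+\sup_X\operatorname{dist}\big(\alpha+A_S(X),[0,1]\big),\qquad \pi(S)=(1-B\,d(S))_+ .
$$

The weight $\pi$ switches the comparisons off when they would violate the constraints. For $i\in M$, put

$$
b_i=\frac1m\sum_{j\in M\setminus\{i\}}\pi(M\setminus\{i,j\})\,\Gamma_g(X_i;j),\qquad 
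s_i=\alpha+\frac{\alpha}{\alpha+4/B}\,(b_i-\bar b),
$$

where $\bar b$ is the average of the $b_i$. For $i\in\mathcal T$, put $s_i=\alpha$.

Neither $g$ nor $\pi(M\setminus\{i,j\})$ uses the data of $i$ or $j$. So (5) gives $\mathrm Eb_i=0$, and hence $\mathrm Es_i=\alpha$. Also $\sum_is_i=\alpha n$ for all data.

We check that $s_i\in[0,1]$. Since $|\Gamma_g|\le2B$, deleting two indices from $M$ changes $A_M$ by at most $4B/m$, $\bar A_M$ by at most $8B/m$, and $\pi$ by at most $12B^2/m$. Thus

$$
|b_i-\pi(M)A_M(X_i)|\le(24B^3+2B)/m\le1/B.
$$

If $\pi(M)>0$, then $d(M)<1/B$. In all cases, therefore, $|\pi(M)\bar A_M|\le1/B$, and $\pi(M)A_M(X_i)$ is within $1/B$ of $[-\alpha,1-\alpha]$. It follows that

$$
|b_i-\bar b-\pi(M)A_M(X_i)|\le3/B, \tag{6}
$$

and that $b_i-\bar b\in[-\alpha-4/B,\,1-\alpha+4/B]$. As $\alpha\le1/2$, this gives $s_i\in[0,1]$.

To select the candidates, place intervals of lengths $s_i$ end to end, and take those hit by a uniformly shifted copy of $\mathbb Z$ [17]. Candidate $i$ is taken with conditional probability $s_i$, and the set has the required size. This proves part 1.

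**Step 3: learning $g$.** From now on, fix an instance. Let $N$ have the common law of the $Z_j$. Its characteristic function is $\varphi_N(\xi)=\sum_Gp_Ge^{-\sigma_G^2\xi^2/2}>0$, and that of $Y_j$ is $\varphi_P\varphi_N$.

Let $\hat\varphi_Y,\hat\varphi_Z$ be the empirical characteristic functions on $\mathcal T$. Among the first $n$ terms of a fixed weakly dense sequence of laws $Q$, let $\hat P$ minimize

$$
\int|\hat\varphi_Y-\varphi_Q\hat\varphi_Z|\,e^{-\xi^2}d\xi.
$$

This criterion converges in probability, uniformly in $Q$, to $\int|\varphi_P-\varphi_Q|\varphi_Ne^{-\xi^2}d\xi$. If the latter tends to zero along a sequence of laws, their characteristic functions converge to $\varphi_P$ locally in measure, so the laws converge weakly to $P$. Thus $\hat P\to P$ in probability.

Fix a probability measure $\nu$ with positive density on $\mathbb R\times(0,\infty)$. By bounded convergence, $\|h_{\hat P}-h_P\|_{L^1(\nu)}\to0$ in probability.

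Write $\mathcal Ng(y,\tau)=\mathrm Eg(y+N,\tau)$. For fixed $X$, the mean of $\Gamma_g(X;j)$ is $a_{\mathcal Ng}(X)$. Let $\hat{\mathcal N}g(y,\tau)$ and $\hat a_g(X)$ be the averages of $g(y+Z_j,\tau)$ and $\Gamma_g(X;j)$ over $j\in\mathcal T$.

Fix a sequence $g_1=0,g_2,\dots$ that is uniformly dense in $\mathcal C$ and consists of finite sums of products $f(y)\chi(\tau)$, with $f$ of bounded variation. Call $g_l$ *eligible* if:

- $l\le n$, $|g_l|\le B$, and each $g_l(\cdot,\tau)$ has variation at most $B$;
- $|\hat{\mathcal N}g_l|\le2$ and $0\le\alpha+\hat a_{g_l}\le1$ everywhere.

The function $g_1$ is always eligible. The algorithm takes an eligible $g$ that minimizes $\|\hat{\mathcal N}g-h_{\hat P}\|_{L^1(\nu)}$.

**Step 4: convergence.** An empirical distribution function from $k$ samples has uniform error $O_p(k^{-1/2})$ [6]. Integration by parts shows that, uniformly over functions of variation at most $B$ in $y$,

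$$
\|\hat{\mathcal N}g-\mathcal Ng\|_\infty+\|\hat a_g-a_{\mathcal Ng}\|_\infty+\|A_M-a_{\mathcal Ng}\|_\infty=O_p(Bn^{-1/4}). \tag{7}
$$

Given the training data, the variables $a_{\mathcal Ng}(X_i)$, $i\in M$, are i.i.d., centered and bounded by $2B$. Eligibility and (7) therefore give $d(M)=O_p(Bn^{-1/4})$, so $\pi(M)\to1$ in probability. Candidate 1 lies in $M$ with probability tending to one, and (6) yields

$$
s_1=\alpha+a_{\mathcal Ng}(X_1)+o_p(1). \tag{8}
$$

We next show that $\mathcal Ng$ approaches $h_P$. Convolution with the law of $N$ has dense range in $C[-\infty,\infty]$. Indeed, suppose a finite signed measure annihilates the range. Testing on $C_0(\mathbb R)$ and using $\varphi_N>0$ shows that its restriction to $\mathbb R$ vanishes. Its atoms at $\pm\infty$ then vanish too, because convolution preserves the limits there. Taking sums of products, we see that the functions $\mathcal Ng_l$ are dense in $\mathcal C$.

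Fix $\eta\in(0,1)$. Choose a continuous, compactly supported $\chi(\tau)\in[0,1]$ with $\int(1-\chi)\,d\nu\le\eta$. By (3), $a_{\chi h_P}$ takes values in $[-\alpha,1-\alpha]$. So $h'=(1-\eta)\chi h_P\in\mathcal C$ satisfies

$$
\eta\alpha\le\alpha+a_{h'}\le1-\eta\alpha.
$$

Choose $l$ with $\|\mathcal Ng_l-h'\|_\infty\le\eta\alpha/4$. Then $\|\mathcal Ng_l-h_P\|_{L^1(\nu)}\le3\eta$, and by (7), $g_l$ is eligible with probability tending to one. Since $\eta$ is arbitrary, the chosen function satisfies $\|\mathcal Ng-h_P\|_{L^1(\nu)}\to0$ in probability.

Finally, $|\mathcal Ng|\le3$ with probability tending to one. The common law of $(Y,\tau)$ and $(W'+Z,\tau)$ is absolutely continuous with respect to $\nu$ on $\{\tau>0\}$. So (8) gives $s_1=\alpha+a_{h_P}(X_1)+o_p(1)$. By (3),

$$
\alpha+a_{h_P}(X_1)\ge\mathrm E[h_P(Y_1,\tau)\mid X_1].
$$

Part 2 follows by dominated convergence. ∎

### A.3 Proof of Theorem 2(b) and Corollary 4.4

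**The instance.** Let $\lambda=\phi/\Psi$, which is increasing and tends to zero at $-\infty$. Put $t=1/(x+v)\in(0,1)$, so that $tv=e^{-x}=1-tx$. The equation

$$
(1-t)\,\lambda(b)=(1/v-1)(tz-b) \tag{9}
$$

has a unique solution $b$, and $b<tz$. Put $\beta=tz-b>0$ and $\delta=z-b>0$.

Take $\sigma_B=1$ and $\sigma_A=t^{-1/2}$. Let $W=\delta$ with probability $\eta$, and $W=0$ otherwise. As $\eta\to0$, we have $q(1)\to z$. The quota then selects a $B$-candidate of quality $\delta$ with probability tending to $\Psi(b)$.

For a blind algorithm, let $s(X)=\Pr(1\text{ is selected}\mid X_1=X)$. The other candidates are independent of candidate 1, so further conditioning on $(G_1,W_1)$ does not change $s$. We regard $s$ as a test between an $A$-candidate of quality $0$ and a $B$-candidate of quality $\delta$. After adjoining one extra residual coordinate, which $s$ ignores, their laws are

$$
P_0=N(0,t^{-1})\otimes N(0,t^{-1}I_r),\qquad Q=N(\delta,1)\otimes N(0,I_r).
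$$

**Lemma A.3.** *If $0\le s\le1$ and $P_0(s)\le K\alpha$, then*

$$
\frac{Q(s)}{\Psi(b)}\le e^{-\mathcal E}\left[\frac{\beta}{\beta+\lambda(b)}+K\,t^{-1/2}\big(e\sqrt{2\pi}\,\lambda(z)\big)^{1-t}\,\frac{\lambda(b)}{\lambda(z)}\right]. \tag{10}
$$

*Proof.* Let $S$ be the squared norm of the $r$ residual coordinates. The log-likelihood ratio of $Q$ to $P_0$ is

$$
\Lambda(y,S)=-\frac{(y-\delta)^2}2+\frac{ty^2}2-\frac{(1-t)S}2-\frac{r+1}2\log t .
$$

Put $\Lambda_*=\Lambda(z,rv)$ and $U=Y-z-\frac{1-t}{2\beta}(S-rv)$. The function $\Lambda$ is concave in $y$, with slope $\beta$ at $z$. Hence $\Lambda-\Lambda_*\le\beta U$, and

$$
Q(s)\le e^{\Lambda_*}P_0(s)+\mathrm E_Q(1-e^{-\beta U})_+ . \tag{11}
$$

Log-concavity of $\Psi$ gives $\Psi(b+h)\le\Psi(b)e^{-\lambda(b)h}$ for all real $h$. Conditioning on $S$ and using (9),

$$
Q(U>u)\le\Psi(b)e^{-\lambda(b)u}\,\mathrm E_Qe^{-(1/v-1)(S-rv)/2}=\Psi(b)\,e^{-\lambda(b)u-\mathcal E}.
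$$

Integrating against $\beta e^{-\beta u}\,du$ over $u>0$ bounds the last term of (11). This gives the first term of (10).

For the other term, $tv=e^{-x}=1-tx$ gives

$$
\Lambda_*=-b^2/2+tz^2/2+(1-t)L-\mathcal E-\tfrac12\log t.
$$

Therefore

$$
\alpha e^{\Lambda_*}=t^{-1/2}e^{1-t}\big(\alpha e^{z^2/2}\big)^te^{-b^2/2}e^{-\mathcal E}.
$$

Now substitute $\alpha e^{z^2/2}=1/(\sqrt{2\pi}\lambda(z))$ and $e^{-b^2/2}=\sqrt{2\pi}\lambda(b)\Psi(b)$. ∎

**Proof of Theorem 2(b).** The $\gamma$-rule gives $\alpha=p_Ax_A+p_Bx_B\ge\gamma x_A$, and $x_A\ge(1-\eta)P_0(s)$. So (10) applies with $K=1/(\gamma(1-\eta))$. Only candidates of quality $\delta$ contribute to utility, so

$$
\frac{\mathcal U_n}{\mathcal U^{\rm dp}}\le\frac{p_BQ(s)+p_A}{p_B\Psi(q(1)-\delta)}. \tag{12}
$$

We have $\lambda(b)\le\lambda(z)\le C\sqrt L$, as well as $1/t\le1+x$ and $1-t\le\min\{1,x\}$. Bernoulli's inequality and Lemma A.2 give

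$$
L^{\min\{1,x\}}\le1+L\min\{1,x\}\le C(1+\mathcal E).
$$

The bracket in (10) is therefore at most $CK(1+\mathcal E)$. It remains to choose $\eta\le1/3$ with $\Psi(q(1)-\delta)\ge\Psi(b)/2$, and $p_A\le\Psi(b)e^{-\mathcal E}/2$. ∎

**Proof of Corollary 4.4.** Theorem 2 and Lemma A.2 give the formulas for $\rho$, the criterion for $\rho\to0$, and the fact that $r/L^2\to\infty$ implies $\rho\to1$. Two claims remain.

Both concern the regime $\alpha\to0$, $x\to0$. There $1-t\sim1/v-1\sim x/2$ and $z^2\sim2L$. Equation (9) forces $b\to\infty$, so $\lambda(b)\sim b$ and

$$
b\sim\lambda(b)\sim\beta\sim\delta\sim z/2.
$$

First suppose that $r/L^2\to a\in(0,\infty)$. Then $x\log L\to0$, so the bracket in (10) with $K=1$ tends to $\frac12+\frac12$. For each $\alpha$ and $r$, take $\gamma=1$ and let $\eta,p_A\to0$ in (12). This gives $\limsup\rho\le e^{-1/(4a)}<1$. Passing to subsequences completes part 1.

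Next suppose that $L\ll r\ll L^2$. Take $p_A=p_B=1/2$, with $\eta$ as in the proof of Theorem 2(b). The budget alone gives $x_A\le2\alpha$, so (10) holds with $K=3$ for every blind algorithm.

By the Neyman–Pearson lemma and the concavity of optimal power in the size, an $A$-candidate of quality $\delta$ is selected with probability at most

$$
3\Psi(z-\delta\sqrt t)\le3\Psi(b)\,e^{-\lambda(b)\delta(1-\sqrt t)}.
$$

Here $\lambda(b)\delta(1-\sqrt t)\sim z^2x/16\sim L^2/4r$. Each group thus contributes at most $\exp(-(1+o(1))L^2/4r)\,\mathcal U^{\rm dp}$. Theorem 2(a) attains this bound, which proves part 2. ∎

### A.4 Proof of Theorem 3

Fix $\eta\in(0,1/2)$ with $5\eta<\epsilon$, and put $M^2=4\log(2/(\eta\alpha))$. Here $o(1)$ refers to the limit $r/L^2\to\infty$ with $\eta$ fixed, uniformly in all other quantities. In particular $M^4/r=o(1)$. Let $\zeta$ be uniform among the vectors in $\{-1,1\}^r$ with sum zero.

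**Lemma A.4.** *Suppose that $\sum u_j=0$, $\sum u_j^2=1$ and $\sum u_j^4\le81/r$. Then $T=\langle\zeta,u\rangle$ satisfies $\Pr(|T|>M)\le\eta\alpha$, and $\Pr(T\ge y)\le(1+o(1))\Psi(y)$ for all $y\le M$.*

*Proof.* Generate $\zeta$ by drawing a uniform perfect matching and giving each pair opposite signs in random order. Given the matching, $T=\sum_k\pm a_k$ with independent signs, where $a_k$ is the difference of $u$ across pair $k$. We have $A^2:=\sum a_k^2\le2$ and $\sum a_k^4\le C/r$. Hoeffding's inequality gives the first claim.

*Concentration of $A^2$.* We have $A^2=1-2\sum_{\text{pairs }\{i,j\}}u_iu_j$, with mean $r/(r-1)$. Reveal the partners of the indices in decreasing order of $|u_i|$.

Consider two possible partners $j,j'$ of an unmatched index $i$. The switch $\{i,j\},\{j',l\}\leftrightarrow\{i,j'\},\{j,l\}$ is a bijection between the corresponding completions. It changes the sum over pairs by $|(u_i-u_l)(u_j-u_{j'})|\le4u_i^2$. Azuma's inequality now gives $\Pr(|A^2-\mathrm EA^2|>h)\le2e^{-crh^2}$. Consequently, for each fixed $C$,

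$$
\mathrm E\exp(CM^2|A^2-1|)=1+o(1). \tag{13}
$$

*Tilting.* Fix the matching and $y\in[0,M]$, and tilt the law of the signs by $e^{yT}$. The summands remain independent. Their sum has mean $yA^2+O(y^3/r)$ and variance $A^2+O(y^2/r)$, and their third absolute central moments sum to $O(r^{-1/2})$.

The Berry–Esseen theorem [2] bounds the Kolmogorov distance between an independent sum and the normal law with the same mean and variance. The bound is $C$ times the sum of these third moments, divided by the variance to the power $3/2$. So the tilted law of $T-y$ is within

$$
d_y=C\big[(1+y)|A^2-1|+r^{-1/2}+(1+y)^3/r\big]
$$

of $N(0,1)$. This bound is trivial if $|A^2-1|\ge1/2$.

The function $h\mapsto e^{-yh}\mathbf 1\{h\ge0\}$ has variation at most two. Its standard normal mean is $e^{y^2/2}\Psi(y)\ge c/(1+y)$. Undoing the tilt, and using $\prod_k\cosh(ya_k)\le e^{y^2A^2/2}$, we obtain

$$
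\Pr(T\ge y\mid\text{matching})\le e^{y^2A^2/2-y^2}\big(e^{y^2/2}\Psi(y)+2d_y\big)\le(1+o(1))\,\Psi(y)\,e^{CM^2|A^2-1|}.
$$

Averaging with (13) proves the claim for $y\ge0$. For $y<0$, use $\mathrm Ed_0=o(1)$ and $\Psi(y)\ge1/2$. ∎

**The split.** Put $u=X-Y\mathbf 1$, $Z=\langle\zeta,u\rangle/r$ and $u'=u-Z\zeta$. Set $\tau=|u'|/r$ if $\|u'\|_4\le2r^{-1/4}|u'|$, and $\tau=0$ otherwise.

Given $\zeta$, multiplying the errors coordinatewise by $\zeta$ preserves their joint law. It exchanges $\bar e$ and $Z$, and it changes only signs in $u'$. So the split is exact for all independent symmetric errors.

**Admissibility.** With $\psi$ as in the proof of Theorem 2, put

$$
h_P(y,\tau)=\kappa\,\psi\Big(\frac{y-q_P(\tau)}{\eta\alpha\tau}\Big),\qquad\kappa=\frac1{1+5\eta}.
$$

Fix $X$. Condition (3) is trivial unless some $\zeta$ gives $\tau>0$. In that case, $|u|^2=|u'|^2+rZ^2$ yields

$$
\|u\|_4\le\|u'\|_4+r^{1/4}|Z|\le3r^{-1/4}|u|.
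$$

Put $\sigma_0=|u|/r$. Lemma A.4 then applies to $T=Z/\sigma_0$, and by symmetry to $-T$.

On the event $\{\tau>0,\ |T|\le M\}$, we have $\tau^2/\sigma_0^2=1-T^2/r=1-o(1)/L$. Lemma 4.1 gives $F(\sigma_0,q(\tau))=(1+o(1))\alpha$. For large $r/L^2$, it follows that $\theta_-\le q(\tau)\le\theta_+$ on this event, where $F(\sigma_0,\theta_\mp)=(1\pm\eta)\alpha$.

Condition on $W'$ and apply Lemma A.4. The first left side of (3) is at most

$$
\kappa\big[\eta\alpha+(1+o(1))F(\sigma_0,\theta_--\eta\alpha\sigma_0)\big]\le\kappa\alpha(1+3\eta+o(1)).
$$

The second is at most

$$
\kappa\big[\eta\alpha+(1+o(1))(1-F(\sigma_0,\theta_+))\big]\le\kappa(1-\alpha)(1+2\eta+o(1)).
$$

So the family is admissible once $r/L^2$ is large enough. Proposition 4.3 gives part 1 of the theorem.

**Utility.** Under normal noise of level $\sigma$, the vector $u'$ is independent of $(W,Y)$, and $|u'|^2/(r\sigma)^2\sim\chi^2_{r-2}/r$. By the law of large numbers, $r\|u'\|_4^4/|u'|^4\to3<16$ in probability, so $\Pr(\tau=0)=o(1)$. Lemma 4.1 gives

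$$
\mathrm E\big[\min\{1,F(\sigma,q(\tau))/\alpha\};\ \tau>0\big]\ge1-o(1)-2L\,\mathrm E\big|\chi^2_{r-2}/r-1\big|=1-o(1).
$$

By (2) and Proposition 4.3, inequality (4) holds with factor $\kappa(1-o(1))$. This exceeds $1-\epsilon$ for large $r/L^2$. ∎
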